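# Limits of Ascending Auctions for Markets with Frictions: Round Complexity and Potential Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Without frictions, ascending auctions for substitutes need a number of price moves polynomial in the numbers of buyers, goods and units, and they descend a convex potential. We show that both properties fail in the model of payment frictions studied by Oki and Sato (2026).

Our main result is a market with $n$ unit-demand buyers and linear payment functions, with slopes arbitrarily close to one, on which **every** ascending auction needs $n^{\Omega(\log n)}$ rounds. A round is a straight-line price move. An ascending auction is any price-raising process that observes only demand at its current prices and always ends at some equilibrium. It may use personalized prices and unlimited computation.

For large $n$, in unit-demand, unit-supply markets with at most $n$ buyers, at most $n$ goods, and linear payments with $\kappa$ distinct slopes, where $2\le\kappa\le\frac14\log_2 n$, the optimal worst-case number of rounds lies between $n^{\kappa/7-3}$ and $n^{2\kappa+8}$. The upper bound comes from a modification of the Oki–Sato auction, which we analyze for all strong substitutes valuations and piecewise-linear payments. We also show that their original stopping rule can run forever.

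Finally, we resolve their open problem on potential functions for $m\ge7$ goods and $n\ge m+3$ buyers. The potential they ask for exists for all supplies and valuations exactly when payments have the form $\alpha_i\beta_jp_j$.

## 1 Introduction

Ascending auctions find Walrasian equilibria by asking buyers only what they want at the current prices. Demange, Gale and Sotomayor [10] gave such an auction for unit-demand buyers. Gul and Stacchetti [15] and Ausubel [4] treated substitutes valuations. These auctions change the set of rising prices only polynomially often in the numbers of buyers, goods and units. They also perform steepest descent on a discrete convex Lyapunov function [4, 17].

Taxes, tariffs and fees make a buyer's payment differ from the posted price. Oki and Sato [18] extended the classical auctions to this setting by letting prices rise at different speeds, with each direction computed in strongly polynomial time. Their work leaves two questions.

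- **How many price moves are needed?** They claim only finite termination. They also point to an apparent gap in the polynomial bounds of Dütting, Henzinger and Weber [11] and of Balkanski, En and Faenza [5].
- **Is there a potential function?** They construct one for separable linear frictions and pose the general case as their main open problem.

We show that no ascending auction has a polynomial round bound in general, and we characterize the frictions that admit a potential.

### 1.1 Our Contributions

**(1) A Lower Bound for All Ascending Auctions.** We construct unit-demand markets with arbitrarily small proportional taxes on which every ascending auction takes $n^{\Omega(\log n)}$ rounds (Theorem 3.1). The auction may end at any equilibrium, quote personalized prices, and miss equilibrium prices by $1/(4n)$. The same bound applies to the algorithm of [5], so the gap in its analysis cannot be closed.

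**(2) The Number of Slopes Determines the Exponent.** For strong substitutes valuations, we bound the number of rounds by a polynomial whose degree is linear in the number $\kappa$ of distinct payment slopes (Theorem 4.3). For $\kappa\le\frac14\log_2 n$, this linear dependence is necessary already for unit demand (Corollary 4.4).

**(3) A Correction to the Stopping Rule.** Algorithm 1 of [18] keeps its direction until a stability condition fails. With two goods and five buyers, this can produce infinitely many iterations (Proposition 4.2). Thus Theorem 3.1 of [18] is false as stated. Our upper bound keeps their direction rule but recomputes the direction at every change in demand.

**(4) Characterization of Potentials.** For $m\ge7$ and $n\ge m+3$, Problem 6.2 of [18] is solvable for all supplies and valuations only in the linear separable case they already treat (Theorem 5.2). If we ask merely for a continuous function that responds to excess demand with the correct signs, the exact condition becomes $q_{ij}=\alpha_iq_j$.

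### 1.2 Comparison with Related Literature

Alkan [2] gave a finite procedure for unit-demand markets with piecewise-linear utilities. Alaei, Jain and Malekian [1] exhibited general utility functions under which demand changes infinitely often during an ascending auction. Our lower bound needs only linear functions with short descriptions.

For rent division, Arunachaleswaran, Barman and Rathi [3] obtained a polynomial algorithm when the number of slopes is constant. Our upper bound combines their idea of counting the possible values of a log-slope objective with the progress measure proposed in [18, Proposition 5.3].

### 1.3 Other Related Work

Blumrosen and Nisan [8] studied the informational limits of ascending auctions. Ben-Zwi, Lavi and Newman [7] and Ben-Zwi [6] studied which price increases are safe without frictions. Lemma 3.2 is an adversary argument in this tradition.

The recursion in Lemma 3.3 is a variant of the parametric shortest-path construction of Carstensen [9] and Mulmuley and Shah [16]; see also Gajjar and Radhakrishnan [14]. We give a full proof because we must control the number of distinct slopes. Simulating a parameter by nearly identical linear maps is an idea used for time-dependent shortest paths by Foschini, Hershberger and Suri [12].

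**Organization of the Paper.** Section 2 gives the model. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats potential functions, and Section 6 concludes.

## 2 Preliminaries

### 2.1 The Model

There are $n$ buyers $N$ and $m$ goods $M$, with supply $s\in\mathbb Z_+^M$ and total supply $S$. We write $x(X)=\sum_{j\in X}x_j$. Each buyer has a normalized, monotone, strong substitutes (M$^\natural$-concave) valuation $v_i$ on integer bundles $0\le x\le s$.

At price $p_j$, buyer $i$ pays $q_{ij}(p_j)$ per unit of good $j$. These functions are public, continuous and strictly increasing. They have finitely many linear pieces and vanish at zero. Let $\kappa$ be the number of distinct slopes among all of them, and let $b$ be their total number of breakpoints.

The demand set $D_i(p)$ consists of the bundles maximizing
$$v_i(x)-\sum_jq_{ij}(p_j)x_j .$$
A price vector is an *equilibrium* if $s\in\sum_iD_i(p)$. A minimum equilibrium $\underline p$ exists; see [18].

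A *unit-demand* buyer has numbers $v_{ij}\ge0$ and values a bundle at the largest $v_{ij}$ among its goods. Her *best goods* maximize $v_{ij}-q_{ij}(p_j)$. When this maximum is positive, her demanded bundles are exactly those consisting of one unit of a best good and any additional units of price zero.

### 2.2 Ascending Auctions

**Definition 2.1.** Fix $N,M,s,q$ and $\Delta\ge0$. A *$\Delta$-accurate ascending auction* assigns to each valuation profile $v$ a continuous, coordinatewise nondecreasing path
$$\tau\longmapsto (p^i(\tau))_{i\in N}$$
on a compact time interval, starting from zero. Here $p^i$ is the price vector quoted to buyer $i$. Put $\bar p_j=\max_ip^i_j$. We require:

- **(A1)** If a profile $v'$ produces the same demand sets as $v$ along the path of $v$ up to time $\tau$, then the two paths agree up to time $\tau$.
- **(A2)** The final $\bar p$ is within $\Delta$, in every coordinate, of an equilibrium of $v$.

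The auction is *exact* if $\Delta=0$ and *anonymous* if all $p^i$ coincide. Its number of *rounds* is the least number of line segments forming its path, possibly infinite.

An auction with discrete price jumps is included by interpolating its jumps. Our lower bound needs (A1) and (A2) only for unit-demand profiles.

## 3 A Lower Bound for All Ascending Auctions

**Theorem 3.1.** Let $k\ge1$ and $K\ge2$ be integers, and let $\eta\in(0,1]$. There is a market with $n\le 2k3^kK^3$ unit-demand buyers and $n-1$ goods in unit supply such that:

1. payments are linear, with at most $k+1$ distinct slopes, all in $[1,1+\eta]$;
2. every $\Delta$-accurate ascending auction with $\Delta\le1/(4n)$ takes at least $(K^k-1)/(2n^2)$ rounds on this market;
3. every exact anonymous ascending auction, even one with a curved path, encounters at least $K^k-1$ different demand profiles.

For fixed rational $\eta$, all numbers in the market have $O(k^2\log K)$ bits.

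Taking $K=2^k$ gives $n^{\Omega(\log n)}$ rounds with numbers of $O(\log^3n)$ bits.

The proof has three steps. First, an auction must always be able to assign its expensive goods to buyers who nearly demand them. Second, we construct an assignment problem whose optimum changes many times as a parameter grows. Third, we use taxes to make the price level act as that parameter.

### 3.1 A Necessary Invariant

Assume unit supplies, unit-demand buyers, and payments $q_{ij}(p_j)=a_{ij}p_j$ with $a_{ij}\le2$. At a given moment of a $\Delta$-accurate auction, define
$$u_i=\max_j\,(v_{ij}-a_{ij}p^i_j),\qquad
E=\{(i,j): v_{ij}-a_{ij}\bar p_j\ge u_i-2\Delta\}. \tag{1}$$

**Lemma 3.2.** If every $u_i$ is positive, then $E$ contains a matching that covers all goods with $\bar p_j>\Delta$.

*Proof.* Choose $\theta>0$ smaller than every $u_i$, and smaller than the amount by which any pair outside $E$ violates the inequality in (1). Consider the values
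$$v'_{ij}=\max\{0,\ v_{ij}-u_i+\theta\}.$$
Up to the present moment, buyer $i$ has had utility at least $u_i$ under $v$. Under $v'$ she therefore has positive utility and the same best goods, hence the same demand sets. By (A1), the auction reaches the same prices under $v'$. By (A2) and monotonicity of the path, $v'$ has an equilibrium $p^*$ with $p_j^*\ge\bar p_j-\Delta$ for all $j$.

Goods with $\bar p_j>\Delta$ have positive prices in $p^*$, so the equilibrium assigns them to distinct buyers. If such a good $j$ goes to $i$, then $v'_{ij}\ge a_{ij}p^*_j>0$. Consequently,
$$v_{ij}-u_i+\theta\ge a_{ij}\bar p_j-2\Delta .$$
The choice of $\theta$ gives $(i,j)\in E$. ∎

### 3.2 A Parametric Assignment Problem

**Lemma 3.3.** Let $T=K^k-1$. There is a bipartite graph $G$ with fewer than $k3^kK^3$ vertices on each side, and edge costs $c_e(t)=f_e+g_et$, such that:

- $f_e$ and $g_e\ge0$ are integers of $O(k^2\log K)$ bits;
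- the $g_e$ take at most $k$ nonzero values;
- for each $t\in\{0,\dots,T\}$, the minimum-cost perfect matching $\nu_t$ is unique, and these matchings are pairwise distinct.

*Proof.* We first construct a shortest-path problem. Define words by
$$W_0=\text{the empty word},\qquad W_j=W_{j-1}\,(+j)\,W_{j-1}\,(-j)\,W_{j-1}.$$
A *$j$-walk* moves within $\{0,\dots,kK-1\}$ and takes one step for each letter of $W_j$. Each step has a size in $\{0,\dots,K-1\}$, and the sign of the letter gives its direction. Thus a $j$-walk consists of three $(j-1)$-walks $\omega_1,\omega_2,\omega_3$, separated by a step $+r$ and a step $-r'$.

Write $t$ in base $K$ with digits $d_1,\dots,d_k$, most significant first. Put $t_j=\lfloor t/K^{k-j}\rfloor$, so that $t_j=Kt_{j-1}+d_j$. Call a walk *canonical* if every step with letter $\pm h$ has size $d_h$. A canonical walk ends where it starts. The canonical walk from $0$ stays in the permitted range.

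Define $R_0=0$ and
$$R_j=K\,R_{j-1}(\omega_1)+r\cdot(\text{last position of }\omega_1).$$
By induction, $0\le R_j\le kK(K^j-1)$, and a canonical walk from $x$ has $R_j=xt_j$.

Next put
$$\Lambda=15kK^{k+1},\qquad \varphi_j(r)=K^{k-j}r(r+1)-r+2(K-1-r)t.$$
Define costs by $C_0=0$ and
$$
\begin{aligned}
C_j={}&\Lambda\sum_{h=1}^3C_{j-1}(\omega_h)\\
&+2K^{k-j+1}\bigl(2R_{j-1}(\omega_2)-R_{j-1}(\omega_1)-R_{j-1}(\omega_3)\bigr)+\varphi_j(r)+\varphi_j(r').
\end{aligned}\tag{2}
$$

Fix $t\in\{0,\dots,T\}$. We claim that all canonical $j$-walks have the same cost $\gamma_j$, and that every other $j$-walk costs at least $\gamma_j+1$. This is trivial for $j=0$.

Suppose first that $\omega_1,\omega_2,\omega_3$ are canonical. They start at $x$, $x+r$ and $x+r-r'$ for some $x$. Hence
$$C_j=3\Lambda\gamma_{j-1}+\psi(r)+\psi(r'),\qquad
\psi(r)=2K^{k-j+1}t_{j-1}r+\varphi_j(r).$$
We have
$$\psi(r)-\psi(r-1)=2\bigl(K^{k-j}(Kt_{j-1}+r)-t\bigr)-1.$$
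This is at most $-1$ for $r\le d_j$ and at least $1$ for $r>d_j$. So $r=r'=d_j$ is the unique best choice, and we set $\gamma_j=3\Lambda\gamma_{j-1}+2\psi(d_j)$.

If some $\omega_h$ is not canonical, the first line of (2) is at least $3\Lambda\gamma_{j-1}+\Lambda$. For every walk, including the canonical ones, the second line lies in
$$[-4kK^{k+1},\ (4k+6)K^{k+1}].$$
This interval has length less than $\Lambda$. Since costs are integers, the claim follows.

The cost $C_k$ is a sum of terms, each depending only on one step's place in $W_k$, its starting position and its size. It is therefore a path cost in a layered acyclic graph with $3^k$ layers of $kK$ vertices. Take position $0$ in the first and last layers as source and sink. The canonical walk is the unique shortest path, and it determines $t$.

An arc with letter $\pm j$ and size $r$ has $t$-coefficient $2\Lambda^{k-j}(K-1-r)$. Replace it by a path of $K$ arcs. Put the constant term on the first arc, and give coefficient $2\Lambda^{k-j}$ to exactly $K-1-r$ of the others. The resulting graph has at most $k3^kK^3$ vertices and at most $k$ nonzero coefficients.

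Finally, take a left copy of every vertex except the sink and a right copy of every vertex except the source. Add an edge for every arc, and a zero-cost edge between the two copies of each other vertex. By acyclicity, perfect matchings correspond bijectively to source–sink paths, with equal costs. The bit bound follows from (2). ∎

### 3.3 Proof of Theorem 3.1

**The market.** Take two disjoint copies of $G$. Their right vertices are the $m$ goods. Their left vertices, together with an extra buyer $0$, are the $n=m+1$ buyers. Put
$$C=\max_e(|f_e|+Tg_e),\qquad A=3mC,\qquad
\varepsilon=\frac{\eta}{7mAC},\qquad V=\frac{3T}{\varepsilon}.$$
Extend the costs to all buyer–good pairs. For buyer $0$, set $f_{0j}=g_{0j}=0$. Call every other non-edge *forbidden*, and give it $f_{ij}=A$ and $g_{ij}=0$. Define
$$v_{ij}=V+A-f_{ij},\qquad a_{ij}=1+\varepsilon g_{ij}.$$
Property 1 and the size bounds are immediate.

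In every equilibrium some buyer receives nothing, so all prices are at least $V/2$. By continuity, for each $t\in\{1,\dots,T\}$ there is a moment at which
$$\max_j\bar p_j=t/\varepsilon.$$
At that moment $u_i\ge V-2T/\varepsilon>0$ for all $i$. Let $E_t$ be the set (1) at that moment, and let $\nu\subseteq E_t$ be any matching that covers the goods with $\bar p_j>\Delta$. Lemma 3.2 guarantees one.

**The matching determines $t$.** Since $p^i\le\bar p$, every $(i,j)\in E_t$ satisfies
$$f_{ij}+a_{ij}\bar p_j\le f_{il}+a_{il}\bar p_l+2\Delta\qquad(l\in M). \tag{3}$$
Apply (3) to a most expensive good and its buyer in $\nu$. Because $|f_{il}+\varepsilon g_{il}\bar p_l|\le A$ for all pairs, every price is within $3A$ of $t/\varepsilon$. In particular, all prices exceed $\Delta$, so $\nu$ covers every good. Moreover,
$$f_{il}+a_{il}\bar p_l=\bar p_l+c_{il}(t)-e_{il},\qquad 0\le e_{il}\le3AC\varepsilon. \tag{4}$$

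Let $\nu'$ be another matching of all goods to the same set of buyers. Sum (3) over these buyers and use (4). The prices cancel, leaving
$$c_\nu(t)\le c_{\nu'}(t)+2m\Delta+3mAC\varepsilon<c_{\nu'}(t)+1.$$
Costs are integers, so $\nu$ has minimum cost among such matchings.

Exactly one buyer is unmatched in $\nu$. There is a matching on the remaining buyers with no forbidden pair: use $\nu_t$ in both copies, and let buyer $0$ replace the missing buyer if necessary. It costs at most $mC$. A matching with a forbidden pair costs at least $A-(m-1)C>mC$. Thus $\nu$ has no forbidden pair.

At least one copy of $G$ has all its buyers matched. On each such copy, $\nu$ is a perfect matching of minimum cost, and hence equals $\nu_t$.

If $E_t=E_{t'}$, this argument applies to the same $\nu$ at both parameters and gives $\nu_t=\nu_{t'}$. Therefore $E_1,\dots,E_T$ are distinct. For an exact anonymous auction, $E$ is the graph of best goods, which proves property 3.

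**Counting rounds.** Along a line segment of quoted prices, both $u_i$ and $\bar p_j$ are convex. Hence $v_{ij}-a_{ij}\bar p_j-u_i$ is concave, and each pair $(i,j)$ belongs to $E$ on an interval. One round therefore encounters at most $2nm+1\le2n^2$ different sets $E$. This proves property 2. ∎

**Remark 3.4.** Condition (A1) was used only in Lemma 3.2. The bound therefore also holds for a procedure that knows all valuations, provided it raises prices from zero to an equilibrium while keeping each positively priced good assigned to a distinct buyer who demands it. On unit-demand markets, the algorithm of [5] has this invariant, because it maintains what its authors call feasibility and partial stability. It consequently makes $n^{\Omega(\log n)}$ price increases in the worst case.

## 4 An Upper Bound in Terms of the Number of Slopes

We now allow all strong substitutes valuations and piecewise-linear payments.

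### 4.1 The Direction Rule of Oki and Sato

Define
$$\mu_i(X;p)=\min_{x\in D_i(p)}x(X),\qquad
\mathcal O(X;p)=\sum_i\mu_i(X;p)-s(X).$$
The function $\mathcal O(\cdot;p)$ has a unique inclusion-minimal maximizer $X^*(p)$. Suppose that $X=X^*(p)$ is nonempty. The set
$$B_i(p)=\{x|_X: x\in D_i(p),\ x(X)=\mu_i(X;p)\}$$
is the set of bases of an integral polymatroid $P_i(p)$. With $q'_{ij}$ denoting the right derivative, put
$$w_{ij}(z)=-\log q'_{ij}(p_j)-z_j,\qquad
F_p(z)=\sum_i\max_{y\in P_i(p)}w_i(z)\cdot y+\sum_{j\in X}s_jz_j$$
for $z\in\mathbb R^X$. We use the following results of [18]. None depends on its termination proof.

**Fact 4.1.**

1. The convex function $F_p$ has a least minimizer $z(p)$ [18, Theorem 4.3 and Lemma 4.10]. Define $d(p)$ by $d_j=\exp z_j(p)$ on $X$ and $d_j=0$ elsewhere.
2. The direction $d=d(p)$ satisfies the *local stability condition* (LSC): for all small $\lambda\ge0$, the set $X^*(p+\lambda d)$ equals the support of $d$ [18, Theorem 4.4].
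3. For small $\lambda>0$, we have $\mu_i(X;p+\lambda d)=\mu_i(X;p)$, and $B_i(p+\lambda d)$ consists of the maximizers of $w_i(z(p))\cdot y$ over $B_i(p)$ [18, Proposition 3.8 and Section 4.2].
4. Suppose finitely many moves start at zero, satisfy (LSC) until the end of each move, and finish with $X^*=\emptyset$. Then they finish at $\underline p$ [18, Theorem 3.2, whose proof uses only (LSC)].

We also use the standard greedy and intersection theorems for polymatroids and their generalizations [13].

### 4.2 The Original Stopping Rule

Algorithm 1 of [18] follows $d(p)$ until $X^*$ changes or that direction violates (LSC).

**Proposition 4.2.** This algorithm fails to terminate on a market with two goods in unit supply, five unit-demand buyers, and linear payments.

*Proof.* Use the following data.

| Buyer | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Values | $(5,5)$ | $(3,9)$ | $(2,3)$ | $(2,0)$ | $(0,3)$ |
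| Slopes $a_{ij}$ | $(4,2)$ | $(2,4)$ | $(1,1)$ | $(1,1)$ | $(1,1)$ |

Put $y=(1,2)-p$. A good that buyer $i$ values positively gives her utility $1+a_{ij}y_j$. While $y>0$, we have $\mathcal O(\{1,2\};p)=3$. In this range, $X^*=\{1,2\}$ exactly when each good is best for at least two buyers.

Suppose that $y=c(1,2)$ with $0<c\le1$, as holds initially with $c=1$. Buyer 1 is indifferent, buyer 4 wants good 1, and the others want good 2. Hence
$$F_p(z)=\max(0,z_1)+|z_2|+\max(0,-\log4-z_2)+\max(0,-\log4-z_1,-\log2-z_2).$$
Its least minimizer is $(-\log4,0)$, so $d=(1/4,1)$.

Along $p+\lambda d$, buyer 1 strictly prefers good 1 for $\lambda>0$. Buyer 2 strictly prefers good 2 until $\lambda=12c/7$. Together with buyers 4 and 5, they keep (LSC) valid until then. In particular, the switch of buyer 3 to good 1 at $\lambda=4c/3$ does not end the iteration.

Just beyond $\lambda=12c/7$, only buyer 5 wants good 2. The iteration therefore ends at
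$$y=\tfrac{2c}{7}(2,1).$$
This is the previous situation with the goods exchanged, buyers $1\leftrightarrow2$ and $4\leftrightarrow5$ exchanged, and $c$ multiplied by $2/7$. The algorithm repeats it forever. Prices converge to $(1,2)$, where all five buyers still demand a good. ∎

The proof of [18, Proposition 5.3] needs the dual solution computed at the start of an iteration to remain the least minimizer until the iteration ends. The switch of buyer 3 destroys this property.

### 4.3 The Modified Auction

**Algorithm 1.** Start at $p=0$. While $X^*(p)\ne\emptyset$:

1. Compute $d=d(p)$.
2. Raise prices along $d$ until a payment function reaches a breakpoint, or some demand set differs from its value immediately after the start of this move.

Every move has positive length. It also has finite length, since a buyer eventually stops demanding goods whose prices keep rising.

**Theorem 4.3.** For strong substitutes valuations and piecewise-linear payments, Algorithm 1 reaches $\underline p$ in at most
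$$m\,(nmS+b)\,(nmS+1)\,\bigl(4m(S+1)\bigr)^\kappa$$
rounds.

Let $\mathcal R(n,\kappa)$ be the best worst-case round bound achievable by exact ascending auctions in unit-demand, unit-supply markets with at most $n$ buyers, at most $n$ goods, and linear payments with at most $\kappa$ slopes.

**Corollary 4.4.** For sufficiently large $n$ and $2\le\kappa\le\frac14\log_2n$,
$$n^{\kappa/7-3}\le\mathcal R(n,\kappa)\le n^{2\kappa+8}.$$

*Proof.* Theorem 4.3 gives the upper bound $2n^7(8n^2)^\kappa\le n^{2\kappa+8}$. For the lower bound, use Theorem 3.1 with $k=\kappa-1$ and $K=\lfloor n^{1/6}\rfloor$. For large $n$, we have $2k3^k\le n^{1/2}$ and $K\ge n^{1/7}$. The market thus has at most $n$ buyers and requires at least $n^{(\kappa-1)/7}/(4n^2)\ge n^{\kappa/7-3}$ rounds. ∎

To prove Theorem 4.3, consider a move from $p$ to $p'$. Demand sets and slopes are constant in its interior. We mark their interior values, and quantities derived from them, by a circle. Continuity of utilities gives
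$$D_i^\circ\subseteq D_i(p'). \tag{5}$$
A *phase* is a maximal sequence of consecutive moves whose starting prices have the same $X^*$, the same maximum of $\mathcal O$, and the same right derivatives $q'_{ij}$.

**Lemma 4.5.** There are at most $nmS+b$ phases. If consecutive moves of one phase start at $p$ and $p'$, then $\min F_{p'}\ge\min F_p$. If equality holds, then $z(p')\ge z(p)$.

*Proof.* By Fact 4.1, the set $X=X^*(p)$ is the minimal maximizer of $\mathcal O^\circ$, and $\mathcal O^\circ(X)=\mathcal O(X;p)$. By (5), $\mathcal O(\cdot;p')\le\mathcal O^\circ$. Thus maximum over-demand never increases. If it stays the same, $X^*(p')$ maximizes $\mathcal O^\circ$ and so contains $X$.

Maximum over-demand is a positive integer at most $nS$ until termination. For each value, $X^*$ runs through at most $m$ sets. Each breakpoint is reached at most once. This bounds the number of phases.

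We next show that $F^\circ=F_p$ near $z(p)$. For $z$ sufficiently close to $z(p)$, a decreasing order of the weights $w_{ij}(z)$ is also a decreasing order of the weights $w_{ij}(z(p))$. The greedy base of $P_i(p)$ for this order therefore lies in $B_i^\circ$, by Fact 4.1(3). Set its coordinates of negative $w_i(z)$-weight to zero. The result lies in $P_i^\circ$ and maximizes $w_i(z)\cdot y$ over $P_i(p)$. Since $P_i^\circ\subseteq P_i(p)$, the two maxima agree.

By convexity, $z(p)$ minimizes $F^\circ$. If $z$ is another minimizer, then $z(p)+\lambda(z-z(p))$ minimizes $F_p$ for small $\lambda>0$. Hence $z\ge z(p)$. So $F^\circ$ has the same minimum and the same least minimizer as $F_p$.

Now suppose the next move is in the same phase. By (5), $\mu_i(X;p')\le\mu_i^\circ(X)$ for every $i$. The sums over $i$ agree, so each inequality is an equality. It follows that $B_i^\circ\subseteq B_i(p')$, and hence $F_{p'}\ge F^\circ$. If their minima agree, then $z(p')$ minimizes $F^\circ$, which gives $z(p')\ge z(p)$. ∎

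*Proof of Theorem 4.3.* We first count the values of the pair $(\min F_p,z(p))$ within a phase. Linear programming duality gives
$$\min F_p=\max\Bigl\{-\sum_{i}\sum_{j\in X}y_{ij}\log q'_{ij}(p_j):\ y_i\in P_i(p),\ \sum_iy_i=s|_X\Bigr\},$$
where an integral optimum exists by polymatroid intersection. This value is a sum of at most $S$ terms drawn from $\kappa$ fixed numbers. It has at most $(S+1)^\kappa$ possibilities.

To count the values of $z=z(p)$, form a graph on $X$ and a root. Join $j$ to the root if $w_{ij}(z)=0$ for some $i$. Join $j$ and $l$ if $w_{ij}(z)=w_{il}(z)$ for some $i$.

Suppose a component misses the root. Shifting its coordinates by a small common amount preserves the signs and order of each buyer's weights. By the greedy theorem, $F_p$ is affine along this shift. It is then constant along the shift, contradicting that $z$ is the least minimizer. So the graph is connected.

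Following a path to the root expresses each $z_j$ as a signed sum of at most $2m-1$ logarithms of slopes. Each coordinate therefore has at most $(4m)^\kappa$ possibilities. By Lemma 4.5, a phase splits into at most
$$(S+1)^\kappa\, m\,(4m)^\kappa$$
runs of moves with a constant direction $d$.

It remains to bound the length of a run. Put $c_{ij}=q'_{ij}(p_j)d_j$, and define
$$h_i(x)=\sum_\theta x(\{j:c_{ij}\ge\theta\}),$$
where $\theta$ ranges over the distinct positive values among the $c_{ij}$, $j\in M$. Then $h_i$ takes integer values between $0$ and $mS$.

Let $p'$ separate two moves of the run. Buyer $i$'s demand just before $p'$ consists of the maximizers of $c_i\cdot x$ over $D_i(p')$. Her demand just after $p'$ consists of the minimizers. The set $D_i(p')$ is M$^\natural$-convex, so by the greedy theorem these are also the maximizers and minimizers of $h_i$.

Thus $h_i$ does not increase across $p'$. For a buyer whose demand changes at $p'$, it strictly decreases. Some buyer's demand does change, because slopes are constant within a phase. A run therefore has at most $nmS+1$ moves.

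Multiplying the three bounds gives the stated count. Fact 4.1(4) shows that the output is $\underline p$. ∎

## 5 Potential Functions

Problem 6.2 of [18] asks for a polyhedral convex function $L$ and positive vectors $\delta(p)$ such that, for all $p\le\underline p$,
$$\partial L(p)=\delta(p)^{-1}\circ\Bigl(s-\sum_i\operatorname{conv}D_i(p)\Bigr). \tag{6}$$
The inverse and product are coordinatewise, and the convex hull is implicit in [18]. The problem also imposes a local optimality condition, which our negative results do not need.

We isolate a much weaker requirement. Call $p$ *regular* if each buyer has a unique demanded bundle $x_i$. The regular prices form an open set, on which the excess demand $e=\sum_ix_i-s$ is locally constant.

**Definition 5.1.** A *sign potential* is a continuous function $L$ on the open box $0<p<\underline p$ with the following property. On any segment of regular prices parallel to the $j$-th axis, $L$ is strictly decreasing, constant, or strictly increasing in $p_j$ according as $e_j$ is positive, zero, or negative.

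Every convex function satisfying (6) is a sign potential.

**Theorem 5.2.** Let $m\ge7$ and $n\ge m+3$, and fix the payment functions.

1. A sign potential exists for all supplies and strong substitutes valuations if and only if $q_{ij}=\alpha_iq_j$ for some constants $\alpha_i>0$ and functions $q_j$.
2. Problem 6.2 of [18] has a solution for all supplies and strong substitutes valuations if and only if $q_{ij}(p_j)=\alpha_i\beta_jp_j$ for positive constants $\alpha_i,\beta_j$.

In both parts, counterexamples need only unit-demand buyers and supplies of at most two.

### 5.1 A Family of Local Markets

Fix a positive price vector $p^0$, and give each buyer a nonempty set of goods called her *options*. Define unit-demand values by
$$v_{ij}=V+q_{ij}(p_j^0)+
\begin{cases}1&\text{if $j$ is an option of $i$},\\0&\text{otherwise},\end{cases}$$
where $V>\max_{i,j}q_{ij}(p_j^0+1)$. At $p^0$, each buyer is indifferent among her options. Near $p^0$, she demands one unit of an option whose payment has increased least.

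Give two designated goods $u,v$ supply two, and give every other good supply one. Since $n>m+2$, every equilibrium leaves some buyer empty-handed. Therefore $\underline p_j>p_j^0+1$ for every $j$, and a neighborhood of $p^0$ lies in the box of Definition 5.1.

### 5.2 Proof of Theorem 5.2(1)

If $q_{ij}=\alpha_iq_j$, take Ausubel's Lyapunov function in transformed prices:
$$L(p)=\sum_i\max_x\Bigl(\frac{v_i(x)}{\alpha_i}-\sum_jq_j(p_j)x_j\Bigr)+\sum_js_jq_j(p_j).$$
Near a regular price, this equals a constant minus $\sum_je_jq_j(p_j)$. It is a sign potential.

Now suppose that no such factorization exists. Then there are buyers $g,h$, distinct goods $u,v$, and a positive vector $p^0$ avoiding all breakpoints, such that
$$\gamma=\frac{q'_{hu}(p^0_u)/q'_{gu}(p^0_u)}{q'_{hv}(p^0_v)/q'_{gv}(p^0_v)}\ne1.$$
Otherwise $q'_{ij}/q'_{1j}$ would depend only on $i$, and integration from zero would give the factorization. Exchanging $g$ and $h$ if necessary, assume $\gamma>1$.

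**The market.** Choose five further goods $a_u,a_v,b_u,b_v,o$. Buyers $g$ and $h$ have options $\{u,v\}$. For each $w\in\{u,v\}$, use three more buyers, with options
$$\{w,a_w\},\qquad\{w,b_w\},\qquad\{a_w\}.$$
All remaining buyers have the single option $o$.

We vary only the prices of $u,v,a_u,a_v,b_u,b_v$, and only near $p^0$. Let $x_j$ be a positive multiple of $p_j-p_j^0$. The multiples can be chosen so that:

- $g$ strictly prefers $u$ exactly when $x_u<x_v$;
- $h$ strictly prefers $u$ exactly when $\gamma x_u<x_v$;
- every other buyer with two options prefers the one with the smaller coordinate.

**Four regions.** For $w\in\{u,v\}$, write $\bar w$ for the other element. For $w,w'\in\{u,v\}$, define an open convex cone $\Omega_{ww'}$ by $x_u,x_v>0$,
$$x_{a_w}<x_w,\quad x_{a_{\bar w}}>x_{\bar w},\quad
x_{b_{w'}}>x_{w'},\quad x_{b_{\bar w'}}<x_{\bar w'},$$
and the following additional condition.

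| Region | Condition | Choices of $g,h$ |
|---|---|---|
| $\Omega_{uu},\ \Omega_{vv}$ | $x_u<x_v<\gamma x_u$ | $u,\ v$ |
| $\Omega_{uv}$ | $x_v>\gamma x_u$ | $u,\ u$ |
| $\Omega_{vu}$ | $x_v<x_u$ | $v,\ v$ |

Each cone is nonempty and consists of regular prices near $p^0$. Counting buyers shows that in $\Omega_{ww'}$ we have $e_{a_w}=1$ and $e_{b_{w'}}=-1$. The other four varying goods have zero excess demand.

Suppose $L$ is a sign potential. On $\Omega_{ww'}$, it is locally independent of those four coordinates. Since the region is convex, $L$ depends there only on $x_{a_w}$ and $x_{b_{w'}}$. The same holds on the closure: move two boundary points toward a common interior point and use continuity.

**A contradictory chain.** Write points as $(x_u,x_v;\,x_{a_u},x_{a_v};\,x_{b_u},x_{b_v})$. Scale all points below by one small factor so that they lie in our neighborhood. Consider
$$
\begin{aligned}
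P_1&=(0,0;\,0,0;\,0,\gamma), & P_2&=(1,\gamma;\,0,\gamma;\,1,\gamma), & P_3&=(0,0;\,0,0;\,1,0),\\
P_4&=(1,1;\,1,0;\,1,1), & P_5&=(0,0;\,0,0;\,0,1).
\end{aligned}
$$
The four consecutive pairs lie in the closures of $\Omega_{uv}$, $\Omega_{uu}$, $\Omega_{vu}$ and $\Omega_{vv}$, respectively. Each pair agrees on the two coordinates that determine $L$ in its region. Hence $L(P_1)=L(P_5)$.

On the other hand, the segment
$$Q(r)=\bigl(\tfrac1{4\gamma},\tfrac12;\,0,1;\,0,r\bigr),\qquad1\le r\le\gamma,$$
lies in $\Omega_{uv}$, where $e_{b_v}=-1$. Both $P_1$ and $P_5$ lie in the closure of this region. Therefore
$$L(P_5)=L(Q(1))<L(Q(\gamma))=L(P_1),$$
a contradiction. ∎

### 5.3 Proof of Theorem 5.2(2)

Sufficiency is [18, Theorem 6.4]. For necessity, part (1) gives $q_{ij}=\alpha_iq_j$. Suppose that some $q_u$ changes slope at a positive price $p_u^0$. Choose two other goods $v,o$, and choose the remaining coordinates of $p^0$ positive and away from breakpoints. In the market of Section 5.1, give one buyer options $\{u,v\}$ and all others option $o$.

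Near $p^0$, the first buyer's indifference set in the $(p_u,p_v)$-plane consists of two non-collinear rays. One side is a sector of angle greater than $\pi$. Let $\Omega$ be the corresponding connected open set of regular prices in a small box centered at $p^0$. Its convex hull is open and contains $p^0$.

Suppose a polyhedral convex $L$ satisfies (6). It is differentiable throughout $\Omega$, so it agrees there with one affine function $\ell$. Convexity gives $L\ge\ell$ everywhere and $L\le\ell$ on the convex hull of $\Omega$. Thus $L$ is differentiable at $p^0$. But the first buyer has two demanded bundles at $p^0$, so (6) gives two distinct subgradients. This contradiction shows that every $q_j$ is linear. ∎

## 6 Concluding Remarks

Arbitrarily small frictions can remove both the polynomial round bound and the potential function of the classical auctions. For $\kappa\le\frac14\log_2n$, the number of distinct slopes determines the exponent of the optimal unit-demand round bound, up to a constant factor and an additive constant. The modified Oki–Sato auction attains this order.

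Our bounds do not determine the round complexity when $\kappa$ is much larger than $\log n$. In particular, we do not prove a quasi-polynomial upper bound for arbitrary linear frictions. The lower bound also concerns ascending procedures only, and does not imply that equilibria are hard to compute by other means.
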